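# Repetition Multiplies the Horizon: Optimal Learning Rates in Iterative Economic MPC for Constrained Convex Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast a predictive controller with horizon $N$ can learn the optimal average cost of a repeated convex task. The plant is linear, time-varying and uniformly null controllable in fewer than $N$ steps. The constraint sets and stage costs are convex and uniformly bounded, and the initial trajectory is feasible with a uniform margin. No steady state, periodicity or dissipativity is assumed. We construct a controller whose $j$-th iteration is within $O(1/(jN))$ of the optimum. It solves one horizon-$N$ problem per step, never violates a constraint, can always rejoin the previous iteration in $N$ steps, and never increases the average cost. For strongly convex costs, a variant that retains constraint satisfaction achieves $O(1/(jN)^2)$ after $O(1+\log\log N)$ iterations. Both rates are worst-case optimal among schemes that look at most $N$ steps ahead in the task and in their own records. The controller of Long, Xie and Liu can fail to learn at all, for every $N$, but it attains $O(1/(jN))$ when the costs are smooth and its constraints stay inactive.

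## I. Introduction

Economic model predictive control (MPC) optimizes the operating cost of a plant over a moving window. Its average performance is usually bounded by that of a known reference [2], or by the optimum plus an error that vanishes as the horizon grows [3]. When the task is repeated, as in iterative learning control [4], one hopes that repetitions can replace a long horizon.

Several learning controllers have been designed with this aim. In [5], the terminal set and terminal cost are built from earlier executions of a regulation task. In [6], a fixed point of this scheme is shown to be optimal for constrained linear quadratic problems under a linear independence constraint qualification, and an example shows that learning can stall without it. Periodic tasks are treated in [7], where the open-loop cost is proved to be nonincreasing. In [1], Long, Xie and Liu introduce iterative learning economic MPC (ILEMPC), in which each prediction must end on the previous execution. This covers tasks that never settle, and the average cost does not increase from one iteration to the next. Whether it approaches the optimum, and how fast, is left open.

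The value of a longer horizon in a single execution is better understood. For online optimization with switching costs, averaging overlapping plans gives a relative error $O(1/N)$, although receding horizon control need not improve with $N$ [8]. For smooth strongly convex costs, exponential upper and lower bounds are given in [9]. Overlapping time decompositions converge at a rate that improves with the overlap [10], but their iterates are generally not executable trajectories.

We ask how repetitions and horizon combine when every iteration has to be executed under hard constraints. For linear convex tasks satisfying Assumptions 2.1–2.3, the answer is that they multiply.

1) We give a controller whose gap to the optimal average cost is $O(1/(jN))$. It keeps the constraints, the terminal condition and the monotonicity of [1] (Theorems 3.1, 3.2 and 4.1). For strongly convex costs we obtain $O(1/(jN)^2)$ after a short initial phase, with constraint satisfaction but without the other two guarantees (Theorem 4.2).

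2) No scheme that looks only $N$ steps ahead can improve either rate in the worst case, whatever its memory or computing power (Theorem 3.3).

3) For smooth costs and inactive constraints, the original ILEMPC has gap $O(1/(jN))$, and a gap exponentially small in $jN$ under strong convexity (Theorem 3.4). On a scalar nonsmooth task it makes no progress for any $j$ and $N$ (Section V).

The design combines the plan averaging of [8] with the alternating direction method of multipliers, whose $O(1/j)$ ergodic estimate is classical [11]. Bounding dual iterates through strict feasibility [12] and absorbing their effect by constraint tightening [13] are also known ideas. The usual dual bounds, however, concern the whole multiplier vector and grow with the length of the task, which is infinite here. The main new step is a bound on each multiplier that is uniform in time, iteration and horizon.

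Section II states the problem and the controller. Section III contains the analysis, Section IV two extensions and Section V two examples. Section VI concludes.

Throughout, $|\cdot|$ is the Euclidean norm and $\mathbb B$ is the closed unit ball. The letter $z=(x,u)$ denotes a state-input pair, and $x^y$ is the state component of another such pair $y$.

## II. Problem Formulation and Controller Design

Every iteration runs the system
$$x(k+1)=A_kx(k)+B_ku(k)+c_k,\qquad x(0)=x^0,\tag{1}$$
with constraints $z(k)\in\mathbb Z_k$ and stage costs $l_k(z(k))$. A *trajectory* is a solution of (1). It is *feasible* if it satisfies the constraints. Iteration $j$ produces $z_j$, and $z_0$ is given.

We require $z_0$ to keep a fixed positive distance from the boundary of the constraint sets. We measure $z$ from $z_0$, in units of that distance. Then $z_0=0$, $x^0=0$, and (1) reads $x(k+1)=F_kz(k)$ with $F_k=[A_k\ B_k]$.

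**Assumption 2.1.** Each $\mathbb Z_k$ is closed, convex and contains $\mathbb B$. There is $D\ge1$ such that $|z|\le D$ and $|F_kz|\le D$ for all $k$ and all $z\in\mathbb Z_k$.

**Assumption 2.2.** Each $l_k:\mathbb Z_k\to[0,1]$ is convex and continuous.

**Assumption 2.3.** There are an integer $\nu\ge1$, a constant $\gamma\ge1$, and matrices $E_k(i)$, $k\le i<k+\nu$, computed from $F_k,\dots,F_{k+\nu-1}$, with the following property. We have $\|E_k(i)\|\le\gamma$, and the pairs $E_k(i)\eta$ steer any state $x(k)=\eta$ to $x(k+\nu)=0$.

The range $[0,1]$ is a normalization. Assumption 2.3 ignores the constraints. It holds for every controllable time-invariant plant, with $\nu$ the controllability index. **These three assumptions and $N\ge\nu+1$ are in force throughout.** For $k<0$ we set $\mathbb Z_k=\{0\}$, $F_k=0$ and $l_k=0$, and all vector sequences vanish.

We measure a feasible trajectory by its gap
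$$\Gamma(z)=\sup_{y\ \mathrm{feasible}}\ \limsup_{T\to\infty}\frac1T\sum_{k=0}^{T-1}\big[l_k(z(k))-l_k(y(k))\big].$$
The competitor $y$ may be chosen with knowledge of the entire task.

A *plan at time $k$* is a sequence $\zeta(i)\in\mathbb Z_i$, $k\le i<k+N$, whose consecutive entries obey the dynamics. Its initial state is that of $\zeta(k)$, its terminal state is $F_{k+N-1}\zeta(k+N-1)$, and its cost is $W_k(\zeta)=\sum_i l_i(\zeta(i))$. The controller of [1] applies the first input of a solution of the following problem.

**Problem 1.** Minimize $W_k(\zeta)$ over plans with initial state $x_j(k)$ and terminal state $x_{j-1}(k+N)$.

**Definition 2.1.** A scheme *keeps the terminal condition* if every applied pair $z_j(k)$ is the first entry of a plan that is feasible for Problem 1.

**Definition 2.2.** A scheme is *$N$-local* if, at time $k$ of iteration $j$, it writes a record containing $u_j(k)$ and uses only:

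- the task data at times up to $k+N$;
- the records of earlier iterations at times up to $k+N$;
- the earlier records of the present iteration, and random bits.

The controller of [1] has both properties.

Our design uses two linear operators on sequences,
$$(\mathcal Lz)(k)=x(k)-F_{k-1}z(k-1),\qquad(\mathcal Re)(i)=\sum_{k=i-\nu+1}^{i}E_k(i)e(k).$$
A sequence $z$ is a trajectory exactly when $\mathcal Lz=0$. With $g=\nu\gamma$, Assumption 2.3 gives
$$\mathcal L\mathcal Re=e,\qquad|(\mathcal Re)(i)|\le g\max_{i-\nu<k\le i}|e(k)|.\tag{2}$$

For each time $k$ the controller stores a price $p_j(k)$ and an anchor state $\xi_j(k)$, starting from $p_0=\xi_0=0$. At time $k$ of iteration $j$ it solves the following problem, where $\rho=1$ until Section IV-B.

**Problem 2.** Over all plans $\zeta$ at time $k$, with free initial state $a$ and free terminal state $b$, minimize
$$W_k(\zeta)+\langle p_{j-1}(k),a\rangle-\langle p_{j-1}(k+N),b\rangle+\frac\rho2|a-\xi_{j-1}(k)|^2+\frac\rho2|b-\xi_{j-1}(k+N)|^2 .$$

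The set of plans is nonempty and compact, so a minimizer exists. Let $\zeta_j(\cdot|k)$ be any minimizer, with initial state $a_j(k)$ and terminal state $b_j(k+N)$. The problems with $-N<k<0$ are solved at start-up. Those with $k\le-N$ contain only the zero plan.

Define
$$\Lambda=2\nu+8gD,\qquad P=2\gamma(1+4\gamma D)(\Lambda+6D^2),\qquad t_0=4(\nu+1)gP,\qquad t_j=t_0+jN.$$
The updates are
$$p_j=p_{j-1}+\frac\rho2(a_j-b_j),\qquad\xi_j=\frac{a_j+b_j}2,\qquad\sigma_j(k)=\sum_{m=0}^{N-1}\zeta_j(k|k-m),\tag{3}$$
$$t_jz_j=t_{j-1}z_{j-1}+\sigma_j-\mathcal R(a_j-b_j).\tag{4}$$
The input component of $z_j(k)$ is applied to the plant.

**Remark 2.1.** The scheme is $N$-local, and it carries three vectors per time step from one iteration to the next. Up to a correction, the applied input is a weighted average of the initial input and all $jN$ inputs ever planned for that instant. As in [1], the setting is nominal. Problem 2 does not use the measured state.

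## III. Analysis

### A. Constraint satisfaction

We first show that a defect in the dynamics can be repaired at a local cost. Put $\omega=(1+1/(4gD))^{-1}$. Then $\omega^{-\nu}\le2$ and $\sum_{d\ge1}\omega^d=4gD$.

**Lemma 3.1.** Let $\zeta(k)\in\mathbb Z_k$ and $\theta(k)\in(0,1]$ satisfy, for all $k$,
$$\omega\le\theta(k+1)/\theta(k)\le1/\omega,\qquad\theta(k)\ge\min\{1,4g|\mathcal L\zeta(k)|\}.$$
Put $v=(1-\theta)\zeta$. Then $z=v-\mathcal R\mathcal Lv$ is a feasible trajectory, and $l_k(z(k))\le l_k(\zeta(k))+\theta(k)$.

*Proof.* By (2), $\mathcal Lz=0$. Moreover,
$$\mathcal Lv(k)=(1-\theta(k))\mathcal L\zeta(k)+(\theta(k-1)-\theta(k))F_{k-1}\zeta(k-1).$$
Each term has norm at most $\theta(k)/(4g)$. By (2) and $\omega^{-\nu}\le2$, we get $|\mathcal R\mathcal Lv(k)|\le\theta(k)$. Thus $z(k)\in(1-\theta(k))\zeta(k)+\theta(k)\mathbb B$, and convexity gives both claims. ∎

It follows that the ends of a plan can be changed at a cost independent of $N$.

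**Lemma 3.2.** Let $\zeta$ be a plan at time $k$, and let $|\eta|\le1/\gamma$, with $\eta=0$ if $k<0$. There is a plan $\tilde\zeta$ with initial state $\eta$, terminal state $0$ and $W_k(\tilde\zeta)\le W_k(\zeta)+\Lambda$.

*Proof.* Extend $\zeta$ by zero, so that $\mathcal L\zeta$ vanishes except at $k$ and $k+N$. Apply Lemma 3.1 with $\theta(i)=\omega^{\operatorname{dist}(i,I)}$, where
$$I=\{i<k+\nu\}\cup\{i\ge k+N-\nu\}.$$
Since $v$ vanishes on $I$, the resulting trajectory vanishes outside $[k+\nu,k+N-1]$. Restrict it to the window. If $k\ge0$, replace its first $\nu$ entries by $E_k(i)\eta\in\mathbb B$, each of which costs at most $1=\theta(i)$. The total cost increases by at most $\sum_{i=k}^{k+N-1}\theta(i)\le2\nu+8gD$. ∎

The next lemma is stated for general $\rho>0$. We call the costs *$\alpha$-convex* if every $l_k(z)-\frac\alpha2|z|^2$ is convex. The value $\alpha=0$ is always allowed.

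**Lemma 3.3.** Let the costs be $\alpha$-convex. Fix an iteration, omit its index, and let $p,\xi$ be the stored values it uses. Put
$$p'=p+\tfrac\rho2(a-b),\qquad\xi'=\tfrac12(a+b),\qquad r=\rho(\xi'-\xi).$$
Let $\zeta$ be the minimizer at time $k$. Every plan $\tilde\zeta$ at time $k$, with end states $\tilde a,\tilde b$, satisfies
$$W_k(\zeta)-W_k(\tilde\zeta)+\tfrac\alpha2|\zeta-\tilde\zeta|^2\le\langle(p'+r)(k),\tilde a-a(k)\rangle-\langle(p'-r)(k+N),\tilde b-b(k+N)\rangle.\tag{5}$$

*Proof.* By convexity, $\zeta$ remains a minimizer when the end terms of Problem 2 are linearized at $\zeta$. Their gradients are $p+\rho(a-\xi)=p'+r$ at time $k$ and $-p+\rho(b-\xi)=-(p'-r)$ at time $k+N$. The linearized objective is $\alpha$-convex, so its value at $\tilde\zeta$ exceeds its minimum by at least $\frac\alpha2|\zeta-\tilde\zeta|^2$. ∎

The central estimate uses exponentially localized energies, a device from partial differential equations on unbounded domains [14].

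**Lemma 3.4.** For $\rho=1$, we have $|p_j(k)|\le P$ for all $j$ and $k$.

*Proof.* The vectors $a_j,b_j,\xi_j$ have norm at most $D$. Hence $|r|\le2D$ and $|p_j|\le jD$. In (5), take the plan of Lemma 3.2 with $\eta=-p_j(k)/(\gamma|p_j(k)|)$, or $\eta=0$ if $p_j(k)=0$. The terms containing $r$ total at most $6D^2$. Therefore, for every integer $k$,
$$\frac{|p_j(k)|}\gamma+\langle p_j(k),a_j(k)\rangle-\langle p_j(k+N),b_j(k+N)\rangle\le\Lambda+6D^2.\tag{6}$$

For integers $h$, let $w_h=(1+1/(2\gamma D))^{-|h|}$. Then
$$\sum_hw_h=1+4\gamma D,\qquad D|w_h-w_{h-1}|\le w_h/(2\gamma).$$
Fix $k_0$. Multiply (6) at $k=k_0+hN$ by $w_h$, sum over $h$, and shift the index in the last inner product. With all vectors evaluated at $k_0+hN$, this gives
$$\frac1{2\gamma}\sum_hw_h|p_j|+\sum_hw_h\langle p_j,a_j-b_j\rangle\le\frac P{2\gamma}.\tag{7}$$
By (3),
$$\langle p_j,a_j-b_j\rangle=2\langle p_j,p_j-p_{j-1}\rangle\ge|p_j|^2-|p_{j-1}|^2.$$

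Put $Q_j(k_0)=\sum_hw_h|p_j(k_0+hN)|^2$ and $q_j=\sup_{k_0}\sqrt{Q_j(k_0)}<\infty$. Since $w_0=1$, we have $|p_j|\le q_j$ everywhere. If $q_j>0$, then $\sum_hw_h|p_j|\ge Q_j(k_0)/q_j$, and (7) yields
$$Q_j(k_0)\Big(1+\frac1{2\gamma q_j}\Big)\le q_{j-1}^2+\frac P{2\gamma}.$$
Taking the supremum over $k_0$ gives
$$q_j^2+\frac{q_j}{2\gamma}\le q_{j-1}^2+\frac P{2\gamma}.$$
Since $q_0=0$, induction shows that $q_j\le P$. ∎

**Lemma 3.5.** Let $z,z'$ be trajectories with values in $(1-t_0/(4t_j))\mathbb Z_k$ and with $|z(k)-z'(k)|\le5gND/t_j$ for all $k$. For each $k\ge0$, some plan begins with $z(k)$ and has terminal state $x'(k+N)$.

*Proof.* Let $\chi(i)$ equal $1$ for $i\le k$, equal $0$ for $i\ge k+N-\nu$, and be linear in between. Put $v=\chi(z-z')$. Then
$$\mathcal Lv(i)=(\chi(i)-\chi(i-1))(x-x')(i).$$
Hence $\mathcal R\mathcal Lv$ vanishes outside $[k+1,k+N-1]$, and its norm is at most
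$$\frac{5g^2ND}{(N-\nu)t_j}\le\frac{5(\nu+1)g^2D}{t_j}\le\frac{t_0}{4t_j}.$$
The trajectory $z'+v-\mathcal R\mathcal Lv$ is therefore feasible. It agrees with $z$ at time $k$ and with $z'$ at time $k+N$. ∎

**Theorem 3.1.** Every $z_j$ defined by (3)–(4) is a trajectory, and
$$z_j(k)\in\Big(1-\frac{t_0}{2t_j}\Big)\mathbb Z_k\quad\text{for all }k.\tag{8}$$
In particular, all constraints hold. The scheme also keeps the terminal condition.

*Proof.* A plan extended by zero has defect $a$ at its start and $-b$ at its end. Thus $\mathcal L\sigma_j=a_j-b_j$, and (2) and (4) give $\mathcal Lz_j=0$. Summing (4) over the iterations,
$$t_jz_j=\sum_{s=1}^j\sigma_s-2\mathcal Rp_j.\tag{9}$$
At time $k$, the sum consists of $jN$ points of $\mathbb Z_k$. By Lemma 3.4, the last term has norm at most $2gP\le t_0/2$. This proves (8).

Finally,
$$t_j(z_j-z_{j-1})=\sigma_j-Nz_{j-1}-\mathcal R(a_j-b_j)$$
has norm at most $2ND+2gD\le5gND$, so Lemma 3.5 applies. ∎

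### B. Average performance

**Theorem 3.2.** For the scheme (3)–(4), every feasible trajectory $y$, and all $j,T\ge1$,
$$\sum_{k=0}^{T-1}\big[l_k(z_j(k))-l_k(y(k))\big]\le\frac{2t_0}{t_0+jN}\,T+N+4DP.$$
Consequently $\Gamma(z_j)\le2t_0/(t_0+jN)$, where $t_0$ depends only on $\nu$, $\gamma$ and $D$.

*Proof.* We first keep general $\rho$ and $\alpha$, in the notation of Lemma 3.3. Put $\phi=\langle p'-r,x^y-b\rangle$. At each time,
$$\langle p'+r,x^y-a\rangle-\phi=-\frac2\rho\langle p',p'-p\rangle+2\rho\langle\xi'-\xi,x^y-\xi'\rangle\le\frac{\Phi-\Phi'}\rho,$$
where $\Phi=|p|^2+\rho^2|\xi-x^y|^2$ and $\Phi'=|p'|^2+\rho^2|\xi'-x^y|^2$. Taking the restriction of $y$ as $\tilde\zeta$ in (5) gives
$$\rho\Big[W_k(\zeta)-W_k(y)+\frac\alpha2\sum_{i=k}^{k+N-1}|\zeta(i|k)-y(i)|^2\Big]\le\Phi(k)-\Phi'(k)+\rho[\phi(k)-\phi(k+N)].\tag{10}$$

Now let $\rho=1$ and $\alpha=0$. Sum (10) over $-N<k<T$ and over iterations $1,\dots,j$.

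- The terms $\Phi-\Phi'$ telescope in the iteration index and contribute at most $TD^2$.
- The terms $\phi$ telescope in time. They vanish for $k\le0$ and satisfy $|\phi|\le2D(P+2D)\le4DP$, so they contribute at most $4jNDP$.
- At most $jN^2$ planned stages lie at times $i\ge T$, and each has cost difference at least $-1$.

Hence
$$\sum_{i=0}^{T-1}\sum_{s=1}^j\sum_{m=0}^{N-1}\big[l_i(\zeta_s(i|i-m))-l_i(y(i))\big]\le TD^2+jN(N+4DP).$$
By (9) and convexity,
$$t_jl_i(z_j(i))\le t_0+\sum_{s,m}l_i(\zeta_s(i|i-m)).$$
Combine the last two inequalities, use $l_i(y(i))\ge0$ and $D^2\le t_0$, and divide by $t_j$. ∎

### C. Optimality of the rate

**Theorem 3.3.** For every $N$-local scheme there is a scalar task, with $\nu=1$, $\gamma=\sqrt2$ and $D=3$, on which the scheme either violates a constraint or has
$$\Gamma(z_j)\ge\frac1{10(jN+1)}\quad\text{for all }j\ge1.$$
There is also such a task with $\frac15$-convex costs, with the bound replaced by $1/(40(jN+5)^2)$. For randomized schemes these statements hold almost surely.

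*Proof.* By induction on $j$ and $k$, the record at time $k$ of iteration $j$ depends only on the random bits and the task data up to time $k+jN$.

Take $x(k+1)=x(k)+u(k)$ with $|x|\le1$, $|u|\le2$ and $z_0=0$. Choose times $0=k_0<k_1<\cdots$, and call $(k_h,k_{h+1}]$ block $h$. Arrange that, for every $H\ge2$, the blocks of length $H$ cover a set of upper density one. For this it suffices to use stretches of equal blocks, each overwhelmingly longer than all earlier stretches together, and to return to every $H$ infinitely often.

Let $s_h$ be independent uniform signs and let $\varepsilon\in\{0,1\}$. Put $l_k=(f_k+\frac12)/5$, where
$$f_k(x,u)=\frac\varepsilon2(x^2+u^2)+\begin{cases}s_hx/2,&k=k_h,\\|u|,&\text{otherwise}.\end{cases}$$
Assumptions 2.1–2.3 hold, and the costs are $(\varepsilon/5)$-convex.

Along any trajectory, the sum of $f_k$ over block $h$ is at least $s_{h+1}x(k_h+1)/2$. Fix $j$ and put $H=jN+1$. If block $h$ has length $H$, then $x_j(k_h+1)$ is determined by $s_0,\dots,s_h$ and the random bits. The lower bounds for these blocks are therefore bounded martingale differences. Almost surely, their sum up to time $T$ is $o(T)$.

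The competitor holds $x=-\kappa_hs_{h+1}$ on block $h$, with $\kappa_h\in[0,1]$, and moves only at the times $k_h$. The move at $k_h$ adds at most $\varepsilon(\kappa_{h-1}^2+\kappa_h^2)$ to $f_{k_h}$, where $\kappa_{-1}=0$. Split this amount between the adjacent blocks. A block of length $H_h$ is then charged at most
$$-\kappa_h/2+\varepsilon(H_h+4)\kappa_h^2/2 .$$
For $\varepsilon=0$, the choice $\kappa_h=1$ gives $-1/2$. For $\varepsilon=1$, the choice $\kappa_h=1/(2(H_h+4))$ gives $-1/(8(H_h+4))$.

Let $T\to\infty$ along times at which the density of blocks of length $H$ tends to one. The other stages contribute $o(T)$. We obtain $\Gamma(z_j)\ge1/(10H)$ and $\Gamma(z_j)\ge1/(40H(H+4))$, respectively. This holds almost surely for all $j$ at once, and Fubini's theorem provides a fixed sequence of signs. ∎

**Remark 3.1.** The theorem places no limit on the size of a record. It does not cover schemes that process the entire stored trajectory between iterations, as is done to compute the terminal cost in [5].

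### D. The original controller on smooth tasks

The product $jN$ also governs Problem 1 when the task is smooth. Each stage is replanned $N$ times per iteration, and every $\nu$ replannings act like one descent step.

**Theorem 3.4.** Let $z_j$ be generated by Problem 1. Suppose that each $l_k$ extends to a convex function on the whole space with $L$-Lipschitz gradient, and that every computed plan lies in the interior of the constraint sets. Put $n=\lfloor(N-1)/\nu\rfloor$, so that $n\ge N/(2\nu)$, and put $K=2L\nu\gamma^2$. Then
$$\Gamma(z_j)\le\frac{1+4KD^2}{jn}.$$
If the costs are $\alpha$-convex with $\alpha>0$, then also $\Gamma(z_j)\le\big(1+\frac\alpha{\alpha+K}\big)^{-jn}$.

*Proof.* Fix a competitor $y$ and a final iteration $J$. Choose times $T\to\infty$ realizing the upper limit for $z_J$. Pass to a subsequence along which the averages of the finitely many bounded sequences used below converge, and denote these limits by $\mathsf M$. Put $G_j=\mathsf M[l(z_j)-l(y)]$.

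In iteration $j$, let $z(i|k)$ be the plan and let $q(i|k)=\nabla l_i(z(i|k))$. There are Lagrange multipliers $\pi(i|k)$ such that, for every pair $d$,
$$\langle q(i|k),d\rangle=\langle\pi(i|k),x^d\rangle-\langle\pi(i+1|k),F_id\rangle.\tag{11}$$
Summing (11) along the steering sequences of Assumption 2.3 gives
$$\pi(i|k)=\sum_{i'=i}^{i+\nu-1}E_i(i')^{\mathsf T}q(i'|k)\qquad(i+\nu\le k+N).\tag{12}$$
These multipliers are bounded, because $|q|\le1+LD$.

For $k\ge1$, extend the old plan by $z(k+N-1|k-1)=z_{j-1}(k+N-1)$. For $0\le m<N$ and $i=k+m$, put
$$\delta_m(k)=l_i(z(i|k-1))-l_i(z(i|k))-\langle q(i|k),z(i|k-1)-z(i|k)\rangle\ge0.$$
The two plans have the same states at $k$ and $k+N$. By (11), $\sum_m\delta_m(k)$ is the difference of their costs on this window. Averaging in $k$ gives $G_{j-1}=G_j+\sum_m\mathsf M[\delta_m]$. The numbers
$$G^m=G_j+\sum_{m'<m}\mathsf M[\delta_{m'}]$$
therefore increase from $G^0=G_j$ to $G^N=G_{j-1}$.

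Fix $m\le N-1-\nu$ and put $\Delta(k)=\pi(k+m|k)-\pi(k+m|k-1)$. The standard inequality for smooth convex functions [15, Thm. 2.1.5] gives
$$|q(i|k)-q(i|k-1)|^2\le2L\delta_{i-k}(k).$$
Together with (12), this implies
$$\mathsf M[|\Delta|^2]\le K(G^{m+\nu}-G^m).\tag{13}$$

Write $e(i|k)=x(i|k)-x^y(i)$, and define the bounded sequence
$$\Psi(k)=\sum_{i=k}^{k+m-1}[l_i(z(i|k))-l_i(y(i))]+\langle\pi(k+m|k),e(k+m|k)\rangle.$$
Convexity and (11), applied at stage $k+m-1$ of the old plan, give
$$\Psi(k-1)\ge\sum_{i=k-1}^{k+m-1}[l_i(z(i|k-1))-l_i(y(i))]+\langle\pi(k+m|k-1),e(k+m|k-1)\rangle+\frac\alpha2|e(k+m-1|k-1)|^2.$$
The definition of $\delta$ and (11) for the new plan give
$$\sum_{i=k}^{k+m-1}[l_i(z(i|k-1))-l_i(y(i))]=\Psi(k)+\sum_{m'<m}\delta_{m'}(k)-\langle\pi(k+m|k),e(k+m|k-1)\rangle.$$
Substitute this identity in the preceding inequality and average. The result is
$$G^m\le\mathsf M\Big[\langle\Delta(k),e(k+m|k-1)\rangle-\frac\alpha2|e(k+m|k)|^2\Big].\tag{14}$$

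We may assume $G_J>0$, so that every $G^m$ in iterations $j\le J$ lies in $(0,1]$. Since $|e|\le2D$, (13) and (14) give $(G^m)^2\le4KD^2(G^{m+\nu}-G^m)$. Hence
$$\frac1{G^m}-\frac1{G^{m+\nu}}\ge\frac1{1+4KD^2}.$$

If $\alpha>0$, then $\frac\alpha2|e(k+m|k-1)-e(k+m|k)|^2\le\delta_m(k)$. Two applications of Young's inequality bound the bracket in (14) by $|\Delta(k)|^2/\alpha+\delta_m(k)$. Thus
$$G^m\le(1+K/\alpha)(G^{m+\nu}-G^m).$$

Apply these estimates for $m=0,\nu,\dots,(n-1)\nu$ in each of the $J$ iterations. Taking the supremum over $y$ proves both bounds. ∎

## IV. Extensions to Monotone Learning and Strongly Convex Costs

### A. Monotone learning

Theorem 3.2 allows the cost to rise between iterations. To prevent this, we compute $z_j$ as before but apply a filtered trajectory $\hat z_j$, starting from $\hat z_0=0$. The filter uses online gradient descent [16] to decide how far to move toward $z_j$. Put
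$$\mu_j=\frac{t_0}{2t_{j+1}},\qquad\kappa_j=1-\frac{t_{j-1}^2}{t_j^2},\qquad\varepsilon_j=\frac{\mu_{j-1}-\mu_j}{2gD}.$$
In iteration $j$, let $h(k)=l_k(z_j(k))-l_k(\hat z_{j-1}(k))$ and $\eta_k=\varepsilon_j/\sqrt{k+1}$. Set $s(0)=0$, and let $s(k+1)$ be the projection of $s(k)-\eta_kh(k)$ onto $[0,\kappa_j]$. Define
$$v=s\,(z_j-\hat z_{j-1}),\qquad\hat z_j=\hat z_{j-1}+v-\mathcal R\mathcal Lv.\tag{15}$$

**Theorem 4.1.** The scheme that applies $\hat z_j$ is $N$-local, satisfies all constraints and keeps the terminal condition. For every $j\ge1$,
$$\limsup_{T\to\infty}\frac1T\sum_{k=0}^{T-1}\big[l_k(\hat z_j(k))-l_k(\hat z_{j-1}(k))\big]\le0,\qquad\Gamma(\hat z_j)\le\frac{4t_0}{t_0+jN}.$$

*Proof.* The filter is causal, so the scheme is $N$-local. Suppose inductively that $\hat z_{j-1}$ is a trajectory with values in $(1-\mu_{j-1})\mathbb Z_k$. By (8), so is $z_j$. We have $\mathcal Lv(0)=0$ and $|\mathcal Lv(k)|\le2D\eta_{k-1}$ for $k\ge1$. The correction in (15) is therefore at most $\mu_{j-1}-\mu_j$ in norm, and it tends to zero. Hence $\hat z_j$ is a trajectory with values in $(1-\mu_j)\mathbb Z_k$.

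Furthermore, $\kappa_j\le2N/t_j$ and $\mu_{j-1}-\mu_j\le N/t_j$. Thus $|\hat z_j-\hat z_{j-1}|\le(4D+1)N/t_j$. Since $\mu_j\ge t_0/(4t_j)$, Lemma 3.5 gives the terminal condition.

Each point of $(1-\mu_j)\mathbb Z_k$ is the center of a ball of radius $\mu_j$ inside $\mathbb Z_k$. So $l_k$ is $(1/\mu_j)$-Lipschitz there, and convexity gives
$$l_k(\hat z_j(k))\le l_k(\hat z_{j-1}(k))+s(k)h(k)+o(1)\qquad(k\to\infty).$$
For any $s^*\in[0,\kappa_j]$, nonexpansiveness of the projection yields
$$2\eta_kh(k)(s(k)-s^*)\le(s(k)-s^*)^2-(s(k+1)-s^*)^2+\eta_k^2.$$
Dividing by $\eta_k$ and summing by parts, we obtain $\sum_{k<T}s(k)h(k)\le s^*\sum_{k<T}h(k)+O(\sqrt T)$.

The choice $s^*=0$ proves monotonicity. The choice $s^*=\kappa_j$ gives
$$\Gamma(\hat z_j)\le(1-\kappa_j)\Gamma(\hat z_{j-1})+\kappa_j\Gamma(z_j).$$
By Theorem 3.2, $t_j^2\Gamma(\hat z_j)\le t_{j-1}^2\Gamma(\hat z_{j-1})+4Nt_0$. Since $\Gamma(\hat z_0)\le1$, it follows that $t_j^2\Gamma(\hat z_j)\le4t_0t_j$. ∎

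### B. Strongly convex costs

Here we increase the penalty $\rho$ from one iteration to the next, as in accelerated primal-dual methods [17].

**Theorem 4.2.** Let the costs be $\alpha$-convex with $\alpha>0$. There is an $N$-local scheme that solves one instance of Problem 2 per step, stores a bounded number of vectors per time step, satisfies all constraints in every iteration, and has
$$\Gamma(z_j)\le\frac C{\alpha(jN)^2}\qquad\text{for all }j\ge C(1+\log_2\log_2N).$$
The constant $C$ depends only on $\nu$, $\gamma$ and $D$.

*Proof.* Since $l_k$ takes values in $[0,1]$ on $\mathbb B$, we have $\alpha\le2$. Put $\beta=\alpha N/2\le N$. Iteration $j$ uses $\rho=\rho_j$, where $\rho_1=1$ and $\rho_{j+1}^2=\rho_j^2+\beta\rho_j$. Keep $p_j$ and $\sigma_j$ as in (3), but update the anchor by
$$\rho_{j+1}^2\xi_j=\rho_j^2\,\frac{a_j+b_j}2+\frac{\alpha\rho_j}2\,x^{\sigma_j}.$$
Put $\tau_J=N\sum_{j\le J}\rho_j$ and $\bar\zeta_J=\tau_J^{-1}\sum_{j\le J}\rho_j\sigma_j$. Then $\bar\zeta_J(k)\in\mathbb Z_k$ and $\mathcal L\bar\zeta_J=2p_J/\tau_J$.

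*Cost of the average.* For a feasible $y$, Jensen's inequality gives
$$\rho_{j+1}^2|\xi_j(k)-x^y(k)|^2\le\rho_j^2\Big|\frac{a_j(k)+b_j(k)}2-x^y(k)\Big|^2+\frac{\alpha\rho_j}2\sum_{m=0}^{N-1}|\zeta_j(k|k-m)-y(k)|^2.$$
When (10) is summed over $-N<k<T$, its $\alpha$-terms absorb the last terms here. The sum over $j\le J$ therefore telescopes, and convexity yields
$$\tau_J\sum_{k=0}^{T-1}[l_k(\bar\zeta_J(k))-l_k(y(k))]+\sum_{k=0}^{T-1}|p_J(k)|^2\le TD^2+O(1).\tag{16}$$
Here and below, $O(1)$ may depend on $J$ and $N$ but not on $T$. This is valid because all sequences are bounded for fixed $J$.

*Repair.* Let $z^{[J]}$ be the feasible trajectory obtained from $\bar\zeta_J$ by Lemma 3.1 with
$$\theta(k)=\min\Big\{1,\ \max\Big\{\frac1{\tau_J},\ 4g\sup_i\omega^{|i-k|}|\mathcal L\bar\zeta_J(i)|\Big\}\Big\}.$$
Bounding the supremum by a sum gives
$$\tau_J\sum_{k=0}^{T-1}\theta(k)\le T+c\sum_{k=0}^{T-1}|p_J(k)|+O(1),\qquad c=8g(1+8gD).$$
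Add this to (16) and use $c|p|-|p|^2\le c^2/4$. We obtain
$$\Gamma(z^{[J]})\le(D^2+1+c^2/4)/\tau_J.\tag{17}$$

*Growth of $\tau_J$.* We have $\rho_{j+1}/\beta\ge\sqrt{\rho_j/\beta}$, so $\rho_j\ge\beta/2$ for $j\ge j_1=1+\lceil\log_2\log_2N\rceil$. From then on, $\rho_{j+1}\ge\rho_j+\beta/4$. Hence $\tau_J\ge\alpha(JN)^2/64$ for $J\ge2j_1$. Also $\rho_{j+1}\le\rho_j+\beta/2$, so $\tau_J\le(JN)^2$ for every $J$.

*Locality.* We have $|\mathcal L\bar\zeta_J|\le2D$ and $\tau_J\le(JN)^2$. Thus indices with $|i-k|>JN$ do not affect $\theta(k)$ once $J\ge j_0$, where $j_0$ depends only on $g$ and $D$.

The supremum over $i\le k$ is computed causally. For $i\ge k$, start from $f^{(0)}=|\mathcal L\bar\zeta_J|$ and compute, in iteration $J+s$,
$$f^{(s)}(k)=\max_{0\le d\le N}\omega^df^{(s-1)}(k+d).$$
Then $f^{(J)}$ is the required maximum, so $z^{[J]}$ can be executed in any iteration after $2J$.

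In iteration $j$, execute $z^{[J]}$ for the largest power of two $J\ge j_0$ with $2J<j$. Execute $z_0$ if there is none. At most three stored averages are needed at a time. Since $J\ge j/4$ whenever $J$ exists, (17) and the lower bound on $\tau_J$ complete the proof. ∎

## V. Examples

Both examples are analytical.

### A. A task on which the original controller never learns

Consider $x(k+1)=x(k)+u(k)$ with $|x|\le2$ and $|u|\le3$. The cost is fuel at a rising price,
$$l_k=(1-2^{-k-1})|u|/3.$$
The initial trajectory is $x_0(k)=(-1)^k$. After shifting coordinates, Assumptions 2.1–2.3 hold with $\nu=1$, $\gamma=\sqrt2$ and $D=8$.

Between two states in $\{-1,1\}$, the unique solution of Problem 1 makes the whole displacement at the first step, where fuel is cheapest. Hence $x_j(k+1)=x_{j-1}(k+N)$, and
$$x_j(k)=(-1)^{k+j(N-1)}\qquad(k\ge1).$$
Standing still costs nothing. The original controller therefore has $\Gamma(z_j)=2/3$ for every $j$ and every $N$. The controller of Theorem 4.1 has gap $O(1/(jN))$ for every $N\ge2$.

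### B. Tracking an unreachable reference

The linear agent of [1, Sec. V-B] has $B=I$, states in $[-4,5]^2$, inputs in $[-1,1]^2$ and cost $|x-r(k)|^2$. Convergence to the best reachable motion is observed there numerically, for one periodic reference and $N=4$.

If the initial trajectory rests at the origin, Assumptions 2.1–2.3 hold with $\nu=1$ after scaling the cost. The controller of Theorem 4.1 thus approaches the best reachable average tracking error at rate $O(1/(jN))$. This holds for every $N\ge2$ and every bounded reference, periodic or not.

## VI. Conclusion

For uniformly null controllable linear plants with bounded convex data and a uniformly strictly feasible initial trajectory, the best worst-case gap of an $N$-local scheme after $j$ iterations is of order $1/(jN)$. This rate is compatible with hard constraints, the terminal condition of ILEMPC and monotone average cost. For strongly convex costs, the best rate is $1/(jN)^2$ after $O(1+\log\log N)$ iterations.

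The constants do not depend explicitly on the dimension, but they are conservative. We have not shown that the faster rate is compatible with the terminal condition, and nonlinear plants and non-repeating disturbances are not covered.
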